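\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\top}}
\newcommand{\Etr}{E_{\mathrm{train}}}
\newcommand{\gD}{\gamma_{\mathrm{DMFT}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

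\title{Accurate Interpolators Converge Slowly:\\A Trade-off for All Mirror Flows and Exact Rates for Diagonal Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean-field calculation of Nishiyama and Imaizumi suggests that two-layer diagonal linear networks (DLNs) pay for better generalization with slower convergence. We prove that such a trade-off holds for every mirror flow with an analytic potential in overparameterized Gaussian regression. For any target, covariance and dimension, the exponential rate of convergence is at most the square root of the test error divided by the size of the time-integrated residual, up to an error that vanishes with the sample size. For DLNs of any depth we then determine the limit of the rate in high dimensions. With noiseless labels it equals the mean-field prediction. With noise, an outlying eigenvalue can make it smaller than the prediction by an arbitrarily large factor. Finally, we find how the rate vanishes with the initialization scale $\alpha$. For two layers it has order $\log\log(1/\alpha)/\log^2(1/\alpha)$ when basis pursuit fails to recover the target, and it is an explicit power of $\alpha$ when basis pursuit succeeds. The cost of training thus has a phase transition at the Donoho--Tanner threshold.
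\end{abstract}

\tableofcontents

\section{INTRODUCTION}

When a model has more parameters than data, the training dynamics decide which of the many perfect fits is returned and how long it takes to get there. For a large family of linear networks the first matter is understood. Their gradient flows are \emph{mirror flows}, and a mirror flow returns the interpolator that minimizes its potential \citep{gunasekar,li2022}. Much less is known about the time this takes, or about its relation to the quality of the result.

\emph{Diagonal linear networks} (DLNs) are the basic example. As the initialization scale $\alpha$ decreases, their solution moves from the minimum $\ell_2$ norm interpolator to basis pursuit, which is much more accurate on sparse targets \citep{woodworth}. Using dynamical mean-field theory (DMFT), \citet{ni} predicted the exponential rate at which the loss of a two-layer DLN decays in high dimensions. They found that it falls with $\alpha$, summarized this as ``better solutions are harder to find'', and asked whether the principle can be established for general networks. Their derivation of the rate is heuristic, and their rigorous theory concerns a truncated network over bounded times. Three questions remain.
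\begin{enumerate}
\item Is the trade-off peculiar to one architecture, or is it unavoidable?
\item Is the predicted rate the true rate?
\item How much time does a small initialization cost?
\end{enumerate}

\paragraph{Contributions.}
We answer the first question for the class of mirror flows, and the other two for DLNs of every depth.
\begin{itemize}
\item We prove a finite-sample inequality between the convergence rate and the test error (Theorem~\ref{thm:tradeoff}). Its constants do not depend on the potential, which may even be designed with knowledge of the target. In particular, \emph{reducing the error by a factor $K$ requires a condition number of order at least $\sqrt K$} in large samples.
\item We determine the limiting rate of DLNs when the sample size is proportional to the dimension (Theorem~\ref{thm:rate}).
\item We show that the DMFT formula is correct without label noise, and that with noise \emph{it can be wrong by an arbitrarily large factor} (Theorem~\ref{thm:dmft}).
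\item We find the asymptotics of the rate as $\alpha\to0$ (Theorem~\ref{thm:small}). For two layers, \emph{the slowdown is polylogarithmic when exact recovery fails and polynomial when it succeeds}.
\end{itemize}

\subsection{Related Work}

\paragraph{Diagonal Linear Networks.}
\citet{wind} proved exponential convergence of DLNs in fixed dimension, and \citet{zhang} give guarantees of this kind for two-layer linear networks. Such results bound the rate from below. A trade-off needs a bound from above. \citet{pesme} showed that, for stochastic gradient flow on a two-layer DLN, slower training gives a smaller effective initialization. \citet{matt} found the exact power of $\alpha$ at which the solution approaches basis pursuit in fixed dimension; the test error exponents in Theorem~\ref{thm:small} are high-dimensional counterparts of theirs. \citet{martin} analyze long times in quadratic networks by non-rigorous DMFT.

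\paragraph{Accuracy Versus Conditioning.}
For a fixed kernel, the conflict between small error and good conditioning is the uncertainty principle of \citet{schaback}, and a version of it can be read off the leave-one-out formula of \citet{rippa}. Theorem~\ref{thm:tradeoff} is a principle of this type for a kernel that is learned during training. The ratio in that theorem is related to the out-of-sample error estimates of \citet{bellec} for penalized regression. Those estimates assume proportional dimensions and either strong convexity or sparsity, and they do not concern convergence rates.

\paragraph{High-Dimensional Asymptotics.}
The risk of convex estimators and interpolators is known from Gaussian comparison and message passing \citep{gordon,thrampoulidis,liwei,varma}. We rederive the resulting equations, which are not new, because we need the joint law of the solution and the design. For this we use a Kac--Rice computation. \citet{maillard} and \citet{asgari} applied that method to empirical risk minimizers, and the latter obtained the limiting spectral distribution of the Hessian. The spectral distribution does not determine the rate, because the smallest eigenvalue can leave the bulk as in \citet{bbp}.

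\section{PRELIMINARIES}

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $\varphi_m$ for the standard Gaussian density on $\R^m$, and $\varphi=\varphi_1$. Powers and scalar functions act on vectors entrywise. Soft thresholding is $\ST(x;\kappa)=\sign(x)(|x|-\kappa)_+$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between two positive constants. $W_2$ is the Wasserstein-2 distance.

\subsection{Setup}\label{sec:setup}

\paragraph{Data Model.}
Let $3\le n<d$. The matrix $X\in\R^{n\times d}$ has independent rows $x_\mu\sim\N(0,I_d/d)$. The labels are $y=Xw^*+\xi$ with independent noise $\xi\sim\N(0,\sigma^2I_n)$. The target $w^*$ is deterministic, $\sigma\ge0$, and $(w^*,\sigma)\ne(0,0)$.

\paragraph{Mirror Flow.}
A \emph{potential} is a real analytic function $\Psi\colon\R^d\to\R$ with $\nabla^2\Psi\succ0$ everywhere and $\nabla\Psi(0)=0$. Put $D(w)=\nabla^2\Psi(w)^{-1}$. The mirror flow is
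\begin{equation}\label{eq:flow}
\dot w(t)=\frac dn\,D(w(t))X\T r(t),\qquad r(t)=y-Xw(t),\qquad w(0)=0 .
\end{equation}
Its training error is $\Etr(t)=\|r(t)\|^2/n$. The residual satisfies $\dot r=-H(w)r$, where $H(w)=\frac dnXD(w)X\T$ is the tangent kernel on the data.

\paragraph{Diagonal Linear Network.}
A DLN of depth $k\ge2$ sets $w=(\mathbf u^k-\mathbf v^k)/k$ and follows $(\dot{\mathbf u},\dot{\mathbf v})=-\frac d4\nabla_{\mathbf u,\mathbf v}\Etr$ from $\mathbf u=\mathbf v=\alpha\mathbf 1$. This is the normalization of \citet{ni}, without weight decay. Integrating each coordinate gives $w=\alpha^k\phi(\alpha^{k-2}\theta)$ with $\theta=\frac dnX\T\int_0^tr$. Here $\phi=\sinh$ for $k=2$, and
\[
\phi(x)=\tfrac1k\Big[\big(1-\tfrac{k-2}2x\big)^{-k/(k-2)}-\big(1+\tfrac{k-2}2x\big)^{-k/(k-2)}\Big]\qquad\text{for }k\ge3 .
\]
So the DLN is the mirror flow of $\Psi(w)=\sum_iJ(w_i)$ with $J'(w)=\alpha^{2-k}\phi^{-1}(w/\alpha^k)$. For such separable potentials we also write $D=1/J''$. This function is even and increasing on $[0,\infty)$, and $D(w)\asymp\alpha^{2k-2}+|w|^{2-2/k}$. For $k=2$ it equals $\sqrt{w^2+\alpha^4}$.

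\paragraph{Convergence Rate.}
Let $\hat w=\argmin\{\Psi(w):Xw=y\}$, and define
\[
\hat E=\sigma^2+\frac{\|\hat w-w^*\|^2}d,\qquad\hat H=H(\hat w),\qquad\gamma=\lmin(\hat H),\qquad\hat q=\int_0^\infty r(t)\de t,\qquad Q=\frac{\|\hat q\|}{\sqrt n}.
\]
Thus $\hat E$ is the test error of $\hat w$, and $Q$ is the size of the integrated residual. Linearization shows only that the flow converges at least at rate $\gamma$. In Appendix~\ref{app:flow} we prove that the slowest mode is excited, so that $\gamma$ is the actual rate.

\begin{proposition}\label{prop:flow}
Almost surely, the flow \eqref{eq:flow} exists for all times and converges to $\hat w$, the limit of $e^{2\gamma t}\Etr(t)$ exists in $(0,\infty)$, and $Q^2\ge2\int_0^\infty t\,\Etr(t)\de t$.
\end{proposition}

\subsection{Overview of Main Findings}

Section~\ref{sec:tradeoff} shows that $\gamma\le\sqrt{\hat E}/Q$, up to a small error, for every potential. Section~\ref{sec:rate} computes the limits $\gamma_*$ and $E_*$ of $\gamma$ and $\hat E$ as $n/d\to\delta$. Section~\ref{sec:small} then sends $\alpha\to0$, with the results in Table~\ref{tab:small}. The elementary bound $D\ge\alpha^{2k-2}$ guarantees a rate of order $\alpha^{2k-2}$. This has the right order in only one of the four cases.

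\begin{table}[h]
\centering
\caption{Convergence rate and test error of DLNs as $\alpha\to0$. The exponent $m\in(0,1)$ is explicit.}\label{tab:small}
\medskip
\begin{tabular}{c|cc}
\toprule
Depth & Basis pursuit fails ($E_*\asymp1$) & Basis pursuit recovers $w^*$\\
\midrule
$k=2$ & $\gamma_*\asymp\dfrac{\log\log(1/\alpha)}{\log^2(1/\alpha)}$ & $\gamma_*=\alpha^{2m+o(1)}$, \ $E_*=\alpha^{4m+o(1)}$\\[3mm]
$k\ge3$ & $\gamma_*\asymp\alpha^{(k-2)(3k-2)/(2k-2)}$ & $\gamma_*\asymp\alpha^{2k-2}$, \ $E_*\asymp\alpha^{2k}$\\
\bottomrule
\end{tabular}
\end{table}

\section{A TRADE-OFF FOR ALL MIRROR FLOWS}\label{sec:tradeoff}

\begin{theorem}[Trade-off between accuracy and speed]\label{thm:tradeoff}
There is an absolute constant $C$ with the following property. For all $n,d,w^*,\sigma$ as in Section~\ref{sec:setup}, every potential and every $\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{equation}\label{eq:main}
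\gamma\le\frac{\sqrt{\hat E}}{Q}+\Delta,\qquad\Delta=C\,\frac{\tr\hat H}n\sqrt{\frac{\log(n/\eta)}n}.
\end{equation}
On the same event, with $\Lambda=\sup_t\|H(w(t))\|$,
\begin{equation}\label{eq:cor}
\hat E\ge2(\gamma-\Delta)_+^2\int_0^\infty t\,\Etr(t)\de t,
\qquad
\frac\gamma\Lambda\le\sqrt{\frac{2\hat E}{\Etr(0)}}+C\sqrt{\frac{\log(n/\eta)}n}.
\end{equation}
\end{theorem}

The theorem needs no bound on $d$ or on any derivative of $\Psi$. It also holds for inputs $\N(0,S/d)$ with any $S\succ0$, where $\hat E$ is the corresponding test error. Indeed, the substitution $w\mapsto S^{1/2}w$ maps mirror flows to mirror flows and preserves $r$, $H$ and the test error. The constant $1$ in front of $\sqrt{\hat E}/Q$ is optimal, as we check after Theorem~\ref{thm:dmft}.

The first inequality in \eqref{eq:cor} bounds the test error from below in terms of the training curve. A flow whose training error stays close to a single exponential cannot generalize much better than the zero predictor. The second inequality concerns the condition number $\Lambda/\gamma$, which compares the slowest time scale with the fastest one and so does not depend on the unit of time. To reach $\hat E\le\Etr(0)/K$ with $K\ll n/\log n$, any mirror flow needs $\Lambda/\gamma\ge(1-o(1))\sqrt{K/2}$.

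For two-layer DLNs a version of the trade-off holds for arbitrary data.

\begin{proposition}\label{prop:loo}
Let $k=2$, let $X$ be any matrix of rank $n$, and let $y$ be arbitrary. Let $B$ be $d/n$ times the largest column norm of $X$. If $\hat w^{(\mu)}$ is the solution obtained without sample $\mu$, then
\[
|y_\mu-x_\mu\T\hat w^{(\mu)}|\ge\tfrac12\lmin(\hat H)\min\{|\hat q_\mu|,1/B\}.
\]
\end{proposition}

For independent samples from any distribution, the mean square of the left side is the expected test error with $n-1$ samples.

\paragraph{Sketch of Proof.}
Theorem~\ref{thm:tradeoff} is proved in two steps, in Appendices~\ref{app:law} and~\ref{app:tradeoff}. Write $\hat R=\sqrt{\hat E}/Q$.
\begin{enumerate}
\item The learned matrix $D=D(\hat w)$ satisfies $\tr D(D+\hat R)^{-1}\approx n$. Moreover, given $\hat w$ and $\hat R$, the design behaves like a Gaussian matrix with one prescribed row.
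\item The trace condition forces the eigenvalues of $D$ beyond the $n$ largest to sum to at most about $n\hat R$. A test vector that avoids the large eigenvalues then has Rayleigh quotient at most about $\hat R$.
\end{enumerate}

\section{EXACT CONVERGENCE RATE}\label{sec:rate}

\subsection{The High-Dimensional Limit}

The following assumption covers DLNs of every depth and every $\alpha>0$.

\begin{assumption}\label{ass}
As $d\to\infty$, $n/d\to\delta\in(0,1)$ and the empirical law of the entries of $w^*$ converges in $W_2$ to the law of a random variable $W$. The noise level is fixed, and $\sigma^2+\E W^2>0$. The potential is $\sum_iJ(w_i)$ for a fixed $J$, and $D=1/J''$ is even and nondecreasing on $[0,\infty)$.
\end{assumption}

Let $Z\sim\N(0,1)$ be independent of $W$. For $\tau,R,u>0$, define scalar random variables $w,e,g,\omega_u$ by
\[
w+RJ'(w)=W+\tau Z,\qquad e=w-W,\qquad g=Z-\frac e\tau,\qquad\omega_u=\frac{D(w)}{D(w)+u}.
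\]
The parameters $(\tau,R)$ are fixed by the usual equations for the risk of an interpolator,
\begin{equation}\label{eq:fixed}
\sigma^2+\E e^2=\delta\tau^2,\qquad\E\,\omega_R=\delta .
\end{equation}
The rate is determined by two functions of $u>0$:
\begin{equation}\label{eq:fh}
f(u)=\frac u\delta\big(\E\,\omega_u-\delta\big),\qquad
h(u)=\frac u\delta\bigg(\E[\omega_ug^2]+\frac{(\E[\omega_uge])^2}{\sigma^2+\E[(1-\omega_u)e^2]}\bigg).
\end{equation}

\begin{theorem}[Exact rate]\label{thm:rate}
Under Assumption~\ref{ass}, the system \eqref{eq:fixed} has a unique solution. In probability, $\hat E\to E_*=\delta\tau^2$, $\sqrt{\hat E}/Q\to R$, and
\begin{equation}\label{eq:rate}
\gamma\longrightarrow\gamma_*=\max_{u>0}\,\min\{f(u),h(u)\}>0 .
\end{equation}
All other eigenvalues of $\hat H$ are at least $\max f-o_{\Prob}(1)$. For every $\epsilon>0$ there is a constant $C_\epsilon$, independent of $d$, such that with probability tending to one
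\begin{equation}\label{eq:uniform}
\Etr(t)\le C_\epsilon\,e^{-2(\gamma_*-\epsilon)t}\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\subsection{Comparison with DMFT}

The function $f$ is strictly concave, and its maximizer solves $\E\,\omega_u^2=\delta$. For $k=2$, the value $\gD=\max f$ is exactly the rate predicted by \citet[Result 2 and Appendix C.3]{ni}. The function $h$ does not appear in that prediction. It records the dependence between the design and the learned weights, which can pull one eigenvalue below all the others.

\begin{theorem}[Validity and failure of the DMFT rate]\label{thm:dmft}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] If $\sqrt\delta\,(1+\sigma^2/E_*)\le1$, then $\gamma_*=\gD$. This covers $\sigma=0$ and $\delta\le1/4$.
\item[(b)] For the two-layer DLN with $|W|=1$, the infimum of $\gamma_*/\gD$ over $(\alpha,\delta,\sigma)$ is zero.
\end{enumerate}
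\end{theorem}

The failure in (b) occurs near the interpolation threshold $\delta=1$. The coordinates that move most slowly are those with $\hat w_i\approx0$. For this target they are coordinates with an unusually large error, so the error vector itself carries a slow mode.

For the linear model $D\equiv1$ with $\sigma=0$, part (a) gives $\gamma_*/R=(1-\sqrt\delta)/(1+\sqrt\delta)$. This tends to $1$ as $\delta\to0$, so the constant in \eqref{eq:main} cannot be improved.

\paragraph{Sketch of Proof.}
The full proofs are in Appendix~\ref{app:rate}.
\begin{enumerate}
\item We split $\R^n$ into the direction of $\hat q$ and its orthogonal complement. On the complement, $\hat H$ behaves like a sample covariance matrix with lower edge $\max f$.
\item At $\lambda=f(u)$ below this edge, the Schur complement of $\hat H-\lambda$ in the direction $\hat q$ tends to $h(u)-f(u)$. Its sign decides whether $\hat H\succ\lambda$.
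\end{enumerate}

\section{SMALL INITIALIZATION}\label{sec:small}

Let $\varepsilon=\Prob(W\ne0)$. The threshold of \citet{dt} for exact recovery by basis pursuit can be written as \citep{almt}
\[
\delta_c=\inf_{\kappa>0}\mathcal M(\kappa),\qquad\mathcal M(\kappa)=\varepsilon(1+\kappa^2)+(1-\varepsilon)\,\E(|Z|-\kappa)_+^2 .
\]
We define constants $\kappa_0,\kappa_1,\bar p$ in each of two phases.
\begin{description}
\item[Non-recovery ($\sigma>0$ or $\delta<\delta_c$).] Let $(\tau_0,\kappa_0)$ be the unique positive solution of
\begin{equation}\label{eq:bp}
\sigma^2+\E\big(\ST(W+\tau_0Z;\kappa_0\tau_0)-W\big)^2=\delta\tau_0^2,\qquad\Prob(|W+\tau_0Z|>\kappa_0\tau_0)=\delta .
\end{equation}
Put $\kappa_1=\kappa_0$ and $\bar p=\E[\varphi(\kappa_0-W/\tau_0)+\varphi(\kappa_0+W/\tau_0)]$.
\item[Recovery ($\sigma=0$ and $\delta>\delta_c$).] Define $\kappa_0,\kappa_1>0$ by
\begin{equation}\label{eq:rec}
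\varepsilon+(1-\varepsilon)\Prob(|Z|>\kappa_0)=\delta,\qquad\varepsilon\kappa_1^2=(1-\varepsilon)\,\kappa_0\,\E(|Z|-\kappa_0)_+ .
\end{equation}
Put $\bar p=2(1-\varepsilon)\varphi(\kappa_0)$ and $m=1-\kappa_0/\kappa_1$.
\end{description}

\begin{theorem}[Cost of a small initialization]\label{thm:small}
Fix $\delta$, $\sigma$ and the law of $W$, and let $\alpha\to0$ in the DLN of depth $k$. In the non-recovery phase, $E_*\to\delta\tau_0^2$ for every $k$.
\begin{enumerate}
\item[(a)] For $k=2$, in both phases,
\begin{equation}\label{eq:loglog}
\gamma_*\sim\frac{\bar p\,\kappa_1^2}{16\,\delta^{3/2}}\,\sqrt{E_*}\;\frac{\log\log(1/\alpha)}{\log^2(1/\alpha)}.
\end{equation}
In the recovery phase, $m\in(0,1)$, $E_*=\alpha^{4m+o(1)}$ and $\gamma_*=\alpha^{2m+o(1)}$.
\item[(b)] For $k\ge3$, $\gamma_*\asymp\alpha^{(k-2)(3k-2)/(2k-2)}$ in the non-recovery phase. In the recovery phase, $E_*\asymp\alpha^{2k}$ and $\gamma_*\asymp R\asymp\alpha^{2k-2}$.
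\end{enumerate}
\end{theorem}

For two layers, \eqref{eq:loglog} shows that a small initialization costs only a polylogarithmic factor unless it drives the test error to zero. When it does, the rate is $E_*^{1/2+o(1)}$. For example, $\varepsilon=0.1$ and $\delta=0.5$ give $2m\approx0.85$. Deeper networks in the recovery phase have $\gamma_*\asymp E_*^{1-1/k}$, so they converge more slowly at equal accuracy.

The theorem also shows that \eqref{eq:main} remains close to an equality far from the linear model. In the recovery phase with $k\ge3$ it is sharp up to a constant. For $k=2$ the proof gives $\gamma_*/R\asymp\log\log(1/\alpha)/\log(1/\alpha)$.

\paragraph{Sketch of Proof.}
See Appendix~\ref{app:small} for the full argument.
\begin{enumerate}
\item For $k=2$ the map $W+\tau Z\mapsto w$ approaches soft thresholding. In the recovery phase the zero and nonzero coordinates see different thresholds, $\kappa_0\tau$ and $\kappa_1\tau$. Their ratio gives the exponent $m$.
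\item The rate is governed by the coordinates near the threshold. They contribute the integral of $1/(D+u)$, which grows logarithmically as $u\to0$ for $k=2$ and as a power for $k\ge3$.
\end{enumerate}

\section{DISCUSSION}

The trade-off proposed by \citet{ni} holds for all mirror flows on Gaussian data. Their question remains open for networks whose dynamics are not mirror flows. Our results concern training to convergence, and they do not prevent an early-stopped iterate from being accurate much sooner.

Two finer points are also open. First, \eqref{eq:rate} takes $t\to\infty$ before $d\to\infty$, whereas DMFT takes the limits in the other order. The bound \eqref{eq:uniform} shows that the rate in that order is at least $\gamma_*$, and we have not proved the reverse inequality. Second, we do not show that $\gamma_*$ is monotone at every $\alpha$. The monotonicity argument of \citet{ni} holds the law of $w$ fixed while differentiating in $\alpha$, but for $\delta<1$ this law depends on $\alpha$.

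\begin{thebibliography}{99}\small
\bibitem[Amelunxen et~al.(2014)]{almt} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 2014.
\bibitem[Asgari et~al.(2025)]{asgari} K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
\bibitem[Bai and Silverstein(1999)]{bs} Z. Bai and J. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.}, 27, 1999.
\bibitem[Baik et~al.(2005)]{bbp} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
\bibitem[Bellec(2020)]{bellec} P. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. arXiv:2008.11840, 2020.
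\bibitem[Donoho and Tanner(2009)]{dt} D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22, 2009.
\bibitem[Gordon(1988)]{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem[Gunasekar et~al.(2018)]{gunasekar} S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem[Laurent and Massart(2000)]{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Li and Wei(2021)]{liwei} Y. Li and Y. Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502, 2021.
\bibitem[Li et~al.(2022)]{li2022} Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. \emph{NeurIPS}, 2022.
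\bibitem[Maillard et~al.(2020)]{maillard} A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{MSML}, 2020.
\bibitem[Martin et~al.(2026)]{martin} S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
\bibitem[Matt and St\"oger(2025)]{matt} H. Matt and D. St\"oger. Linear regression with overparameterized linear neural networks: tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143, 2025.
\bibitem[Nishiyama and Imaizumi(2025)]{ni} S. Nishiyama and M. Imaizumi. Precise dynamics of diagonal linear networks: a unifying analysis by dynamical mean-field theory. arXiv:2510.01930, 2025.
\bibitem[Pesme et~al.(2021)]{pesme} S. Pesme, L. Pillaud-Vivien and N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. \emph{NeurIPS}, 2021.
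\bibitem[Rippa(1999)]{rippa} S. Rippa. An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. \emph{Adv. Comput. Math.}, 11, 1999.
\bibitem[Rockafellar(1970)]{rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Rubio and Mestre(2011)]{rubio} F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.}, 81, 2011.
\bibitem[Schaback(1995)]{schaback} R. Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.}, 3, 1995.
\bibitem[Silverstein and Choi(1995)]{sc} J. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54, 1995.
\bibitem[Thrampoulidis et~al.(2018)]{thrampoulidis} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
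\bibitem[Varma and Hassibi(2025)]{varma} K. N. Varma and B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187, 2025.
\bibitem[Wind et~al.(2023)]{wind} J. Wind, V. Antun and A. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization: sharp results for diagonal linear networks. arXiv:2307.07410, 2023.
\bibitem[Woodworth et~al.(2020)]{woodworth} B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem[Yin(2010)]{yin} W. Yin. Analysis and generalizations of the linearized Bregman method. \emph{SIAM J. Imaging Sci.}, 3, 2010.
\bibitem[Zhang and Peyr\'e(2026)]{zhang} S. Y. Zhang and G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
\end{thebibliography}

\appendix
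\numberwithin{equation}{section}

\section{CONVERGENCE OF THE FLOW}\label{app:flow}

We prove Proposition~\ref{prop:flow}. Almost surely $X$ has rank $n$ and $y\ne0$. Fix such data.

\paragraph{The Dual Flow.}
We use the standard dual description of mirror descent for least squares \citep[cf.][]{yin}. The potential is coercive, because it is convex with a unique minimizer. Its gradient is an analytic diffeomorphism onto an open convex set $\Omega$, with inverse $\nabla\Psi^*$ \citep[Theorem 26.5]{rockafellar}. On the convex set $\{q:\frac dnX\T q\in\Omega\}$, put
\[
w(q)=\nabla\Psi^*\big(\tfrac dnX\T q\big),\qquad F(q)=\tfrac nd\Psi^*\big(\tfrac dnX\T q\big)-y\T q .
\]
Then $\nabla F=Xw(q)-y$ and $\nabla^2F=H(w(q))\succ0$. By the Lagrange multiplier rule, $F$ has a minimizer $q_\infty$ with $w(q_\infty)=\hat w$. For a matrix $M\succ0$, consider
\begin{equation}\label{eq:dual}
\dot q=-M\nabla F(q),\qquad q(0)=0 .
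\end{equation}
For $M=I$, the curve $w(q(t))$ solves \eqref{eq:flow} and $\dot q=r$.

Both $F$ and $\nabla F\T M\nabla F$ are nonincreasing along \eqref{eq:dual}. So the solution stays in a set
\[
\mathcal K_\varrho=\{q:F(q)\le F(0),\ \|\nabla F(q)\|\le\varrho\}.
\]
This set is compact. Indeed, $q$ is bounded on it, and so is $w=w(q)$, because
\[
\Psi(w)-\Psi(0)\le\nabla\Psi(w)\T w=\tfrac dn\,q\T(y+\nabla F(q)).
\]
On the convex hull of $\mathcal K_\varrho$ we have $m_-I\preceq\nabla^2F\preceq m_+I$ for some $m_\pm>0$. Hence the solution is global and converges exponentially to $q_\infty$. In particular $\hat q=q_\infty$. For $M=I$, convexity gives
\[
-\frac{\mathrm d}{\mathrm dt}\frac{\|q-\hat q\|^2}2=\nabla F(q)\T(q-\hat q)\ge F(q)-F(\hat q)=\int_t^\infty\|r(s)\|^2\de s .
\]
Integrating over $t$ proves the bound on $Q$.

\paragraph{The Coefficient of the Slowest Mode.}
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $M\hat H$, and let $\mathcal U=\{M\succ0:\lambda_1<\lambda_2\}$. This set is open and has full measure. It is connected, since one can deform the spectrum of $\hat H^{1/2}M\hat H^{1/2}$ to $(1,2,\dots,2)$ and then rotate the first eigenvector.

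The deviation $x=q-\hat q$ satisfies $\dot x=-M\hat Hx+O(\|x\|^2)$. For complex $M$ close to a given $M_0\in\mathcal U$, the solution is holomorphic in $M$ and enters a prescribed small ball by a fixed time. It therefore obeys $\|x(t)\|\le Ce^{-3\lambda_1(M_0)t/4}$ uniformly in such $M$. Variation of constants shows that
\[
\mathsf c(M)=\lim_{t\to\infty}e^{\lambda_1(M)t}x(t)
\]
exists uniformly near $M_0$. So $\mathsf c$ is real analytic on $\mathcal U$.

Suppose $\mathsf c(M)=0$ and $\|x\|=O(e^{-at})$ with $2a>\lambda_1$. Integrating from infinity shows that the component of $x$ along the first eigenvector is $O(e^{-2at})$. The other components are $O(te^{-\min(\lambda_2,2a)t})$. Iterating gives
\begin{equation}\label{eq:fast}
\mathsf c(M)=0\quad\Longrightarrow\quad\|x(t)\|=O(te^{-\lambda_2t}).
\end{equation}

\paragraph{The Coefficient Is Not Identically Zero.}
Take $v=y/\|y\|$ and $M=I-(1-\epsilon)vv\T$ with $0<\epsilon<1$. Then $\nabla F\T M\nabla F\le\epsilon\|y\|^2$ along the flow. So the solution stays in $\mathcal K_{\|y\|}$, and $m_\pm$ do not depend on $\epsilon$. Also $\lambda_1\le\epsilon m_+$ and $\lambda_2\ge m_-$.

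Write $x=sv+x_\perp$ with $x_\perp\perp v$. Convexity and $F(\hat q)<F(0)$ give $y\T\hat q>0$, so $s(0)\ne0$. Since $\nabla F=\bar Hx$ for an averaged Hessian $\bar H$,
\[
|\dot s|\le\epsilon m_+\|x\|,\qquad\frac{\mathrm d}{\mathrm dt}\|x_\perp\|\le-m_-\|x_\perp\|+m_+|s| .
\]
Choose $K\ge2m_+/m_-$ with $\|x_\perp(0)\|<K|s(0)|$. Where $\|x_\perp\|=K|s|$, the derivative of $\|x_\perp\|-K|s|$ is at most $m_+|s|(\epsilon K(1+K)-1)$. This is negative for small $\epsilon$. Hence $\|x_\perp\|\le K|s|$ at all times, and
\[
|s(t)|\ge|s(0)|e^{-\epsilon m_+(1+K)t}.
\]
For small $\epsilon$ we have $M\in\mathcal U$, and \eqref{eq:fast} forces $\mathsf c(M)\ne0$. By analyticity, $\mathsf c(M)\ne0$ for almost every $M$.

\paragraph{Removing the Preconditioner.}
Call the data \emph{good} if $I\in\mathcal U$ and $\mathsf c(I)\ne0$. Up to a linear change of variable, \eqref{eq:dual} is the unpreconditioned flow for the data $(M^{1/2}X,M^{1/2}y)$. By Fubini's theorem there is one $M$ for which these data are almost surely good. Their law has the same null sets as the law of $(X,y)$, also when $\sigma=0$. So $(X,y)$ is almost surely good. For good data, $e^{\gamma t}r(t)\to-\hat H\mathsf c(I)\ne0$. \qed

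\section{THE DESIGN SEEN FROM THE SOLUTION}\label{app:law}

Let $G=\sqrt d\,X$, so that $\hat H=GD(\hat w)G\T/n$, and let $\hat R=\sqrt{\hat E}/Q$. To a pair $(w,R)$ with $w\ne0$ and $R>0$ we attach
\begin{gather*}
e=w-w^*,\qquad a^2=\|e\|^2+\sigma^2d,\qquad\tau=\frac a{\sqrt n},\qquad g=\frac R\tau\nabla\Psi(w),\qquad z=\frac e\tau+g,\\
D=D(w),\qquad\Sigma=I-\frac{ee\T}{a^2},\qquad\df=\tr D(D+R)^{-1}.
\end{gather*}
Hats denote evaluation at $(\hat w,\hat R)$. Given $(w,R)$, the \emph{resampled design} $\tilde G$ has first row $g$ and $n-1$ further independent rows $\N(0,\Sigma)$. We put $\tilde H=\tilde GD\tilde G\T/n$.

\begin{lemma}\label{lem:law}
There is an absolute constant $C$ such that, for all Borel sets $\mathcal B$ and all $s>0$:
\begin{enumerate}
\item[(a)] $\Prob(\hat z\in\mathcal B)\le C\sqrt n\;\Prob(\N(0,I_d)\in\mathcal B)$;
\item[(b)] $\Prob(|\widehat\df-n|>1+s)\le C\sqrt n\,\exp\big(-\frac{s^2}{2(n+s)}\big)$;
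\item[(c)] $\Prob\big((\hat w,\hat R,G\T G)\in\mathcal B\big)\le n\,\Prob\big((\hat w,\hat R,\tilde G\T\tilde G)\in\mathcal B\big)^{1/2}$, where $\tilde G$ is resampled given $(\hat w,\hat R)$.
\end{enumerate}
\end{lemma}

The spectrum of $\hat H$ is a function of $(\hat w,G\T G)$, so (c) applies to it.

\begin{proof}
Assume first that $c=\sigma\sqrt d>0$. Write $A=D^{-1}$, and use $b=\tau/R$ as a coordinate in place of $R$, so that $g=\nabla\Psi(w)/b$.

\emph{Step 1: the joint density.}
Put $\nu=\sqrt d\,\hat q/n$ and $\zeta=\xi/\sigma$. Then $\|\nu\|=\hat b$, $\nabla\Psi(\hat w)=G\T\nu$ and $G\hat e=c\zeta$. For fixed $G$ of full rank, $\nu\mapsto\zeta$ is a diffeomorphism from $\{\nu:G\T\nu\in\Omega\}$ onto $\R^n$, with Jacobian $c^{-n}\det(GDG\T)$. So $(G,\nu)$ has density
\[
\det(GDG\T)\prod_{\mu=1}^n\varphi_d(G_\mu)\,c^{-1}\varphi(G_\mu\T e/c),\qquad w=\nabla\Psi^*(G\T\nu),
\]
where $G_\mu$ are the rows of $G$. Rotations $(G,\nu)\mapsto(OG,O\nu)$ preserve this density and the triple $(w,b,G\T G)$. We may therefore take $\nu=(b,0,\dots,0)$ and insert the factor $|S^{n-1}|b^{n-1}$.

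The first row is then $g$, and $\mathrm dg=b^{-d}\det A\de w$. For each other row, the factor in the product is $(2\pi a^2)^{-1/2}$ times the density of $\N(0,\Sigma)$. Hence, for measurable $\Phi\ge0$,
\begin{equation}\label{eq:kr}
\E\,\Phi(\hat w,\hat b,G\T G)=\iint K(w,b)\,\det A\;\E\big[\det(\tilde GD\tilde G\T)\,\Phi(w,b,\tilde G\T\tilde G)\big]\de w\de b,
\end{equation}
where
\[
K(w,b)=\frac{|S^{n-1}|\,b^{n-1-d}}{(2\pi)^{(d+n)/2}\,c\,a^{n-1}}\exp\Big(-\frac{\|g\|^2}2-\frac{(g\T e)^2}{2c^2}\Big).
\]

\emph{Step 2: the determinant.}
Let the columns of $U$ be an orthonormal basis of $g^\perp$, and write $N_\perp=U\T NU$. For every $N\succ0$,
\begin{equation}\label{eq:cramer}
\det N\cdot g\T N^{-1}g=\|g\|^2\det N_\perp,\qquad N^{-1}-\frac{N^{-1}gg\T N^{-1}}{g\T N^{-1}g}=UN_\perp^{-1}U\T .
\end{equation}
Let $\mu_1,\dots,\mu_{d-1}$ be the eigenvalues of $A_\perp^{-1}\Sigma_\perp$. Take the Schur complement of the first entry of $\tilde GD\tilde G\T$, and apply \eqref{eq:cramer} with $N=A$ and the Cauchy--Binet formula. This gives, in law,
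\[
\det A\,\det(\tilde GD\tilde G\T)=\|g\|^2\det A_\perp\sum_{|S|=n-1}\det(Y_S)^2\prod_{i\in S}\mu_i ,
\]
where $Y$ is an $(n-1)\times(d-1)$ standard Gaussian matrix.

Each $\det(Y_S)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_{n-1}$ variables. It has mean $(n-1)!$ and $L^2$ norm $(n-1)!\sqrt{n(n+1)/2}$. By Minkowski's inequality, the $L^2$ norm of the whole determinant is at most $n$ times its mean. Applying Cauchy--Schwarz in \eqref{eq:kr} gives
\begin{equation}\label{eq:cs}
\E\,\Phi(\hat w,\hat b,G\T G)\le n\big(\E\,\Phi(\hat w,\hat b,\tilde G\T\tilde G)^2\big)^{1/2},
\end{equation}
which proves (c). We also find that $(\hat w,\hat b)$ has density
\begin{equation}\label{eq:dens}
K(w,b)\,\|g\|^2\det A_\perp\,(n-1)!\sum_{|S|=n-1}\prod_{i\in S}\mu_i .
\end{equation}

\emph{Step 3: a Gaussian change of variables.}
Put $\bar e=(e,-c)$ and $\bar g=(g,g\T e/c)$, which are orthogonal vectors in $\R^{d+1}$. Let $\mathcal Z(w,b)=\bar e/\tau+\bar g$. Its first $d$ coordinates form $z$, and $\|\mathcal Z\|^2=n+\|\bar g\|^2$. This map comes from the stationarity condition of the auxiliary problem in Gordon's comparison method.

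The map is injective. If $\mathcal Z(w,b)=\mathcal Z(w',b')$, then
\[
g\T(w'-w)=\bar g\T\bar e'=\sqrt n\,\big(a'-\bar e\T\bar e'/a\big)\ge0,
\]
and the same holds with the two points exchanged. Strict convexity gives $w=w'$, and then $b=b'$.

With $N=(\Sigma+RA)/\tau$, and using $\Sigma e=c^2e/a^2$, the derivative of $\mathcal Z$ is
\[
\mathcal Z'=\begin{pmatrix}N&-g/b\\(Ne+g)\T/c&-g\T e/(cb)\end{pmatrix}.
\]
Subtracting $e\T/c$ times the upper rows turns the last row into $(g\T/c,0)$. By \eqref{eq:cramer},
\[
|\det\mathcal Z'|=\frac{\|g\|^2\det N_\perp}{cb}=\frac{\|g\|^2\det A_\perp}{cb\,\tau^{d-1}}\prod_{i=1}^{d-1}(\mu_i+R).
\]
Since $\tau=Rb=a/\sqrt n$, the density \eqref{eq:dens} equals $c_n\,P\,\varphi_{d+1}(\mathcal Z)\,|\det\mathcal Z'|$, where
\[
c_n=\frac{|S^{n-1}|\,(n-1)!\,\exp(n/2)}{(2\pi n)^{(n-1)/2}},\qquad P=\frac{R^{d-n}\sum_{|S|=n-1}\prod_{i\in S}\mu_i}{\prod_i(\mu_i+R)} .
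\]
Stirling's formula gives $c_n\sim2\sqrt{\pi n}$. The factor $P$ is the probability that independent Bernoulli variables with means $\mu_i/(\mu_i+R)$ sum to $n-1$. Since $P\le1$ and $\mathcal Z$ is injective, (a) follows.

Let $D'=UA_\perp^{-1}U\T$. The $\mu_i$ are the nonzero eigenvalues of $D'^{1/2}\Sigma D'^{1/2}$. By \eqref{eq:cramer}, this matrix is $D$ minus a positive semidefinite matrix of rank at most two. Interlacing gives
\[
\df-2\le\sum_i\frac{\mu_i}{\mu_i+R}\le\df .
\]
If $|\df-n|>1+s$, the mean of the Bernoulli sum therefore differs from $n-1$ by more than $s$. Chernoff's bound then gives $P\le\exp(-s^2/(2(n+s)))$, which proves (b).

\emph{Step 4: the noiseless case.}
If $\sigma=0$, then $w^*\ne0$. Almost surely $\nabla\Psi(w^*)$ lies outside the row space of $X$, so $\hat e\ne0$. Hence all hatted quantities converge almost surely as $\sigma\downarrow0$ with $(G,\zeta)$ fixed. Part (b) passes to the limit because its event is open. Part (a) and \eqref{eq:cs} pass to the limit for bounded continuous test functions, and extend to Borel sets by approximation.
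\end{proof}

\section{PROOF OF THE TRADE-OFF}\label{app:tradeoff}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

Let $x=\log(n/\eta)$. Since $\gamma\le\tr\hat H/n$, we may assume that $x/n$ is smaller than a suitable absolute constant. In particular $n$ is large. By Lemma~\ref{lem:law}(b) with $s=4\sqrt{nx}$, with probability at least $1-\eta/2$ the pair $(\hat w,\hat R)$ satisfies
\begin{equation}\label{eq:df}
\df\le n+5\sqrt{nx}.
\end{equation}
Fix any $(w,R)$ with this property. Let $D_1\ge\dots\ge D_d$ be the eigenvalues of $D$, and put $D_*=D_{n-1}$ and $S=\frac1n\sum_{i\ge n-1}D_i$. Then
\[
nS\le(D_*+R)\sum_{i\ge n-1}\frac{D_i}{D_i+R}\le(D_*+R)\,\df-(n-2)D_* .
\]
With \eqref{eq:df}, this gives
\begin{equation}\label{eq:tail}
S\le R+7\sqrt{x/n}\,(R+D_*).
\end{equation}

Delete the first row and column of $\tilde H$. The remaining block has the law of $\frac1n\sum_iT_i\zeta_i\zeta_i\T$. Here the $\zeta_i$ are independent standard Gaussian vectors in $\R^{n-1}$, and $T_1\ge\dots\ge T_d$ are the eigenvalues of $D^{1/2}\Sigma D^{1/2}$. Interlacing gives $D_{i+1}\le T_i\le D_i$.

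Choose a unit vector $v$ orthogonal to $\zeta_1,\dots,\zeta_{n-2}$, as a function of these vectors. The variables $v\T\zeta_i$ with $i\ge n-1$ are independent standard Gaussians. For nonnegative weights $t_i$ and independent standard Gaussians $N_i$, \citet[Lemma 1]{lm} show that
\[
\Prob\Big(\sum_it_i(N_i^2-1)>2\|t\|\sqrt\ell+2\|t\|_\infty\ell\Big)\le\exp(-\ell).
\]
With $\ell=4x$ we obtain, outside an event of probability $\exp(-4x)$,
\begin{equation}\label{eq:rayleigh}
\lmin(\tilde H)\le\frac1n\sum_{i\ge n-1}D_i(v\T\zeta_i)^2\le S+4\sqrt{\frac{SD_*x}n}+\frac{8D_*x}n\le R+C\sqrt{\frac xn}\,(R+D_*),
\end{equation}
where the last step uses \eqref{eq:tail}. Outside another event of probability $\exp(-4x)$,
\[
\frac{\tr\tilde H}n\ge\frac{D_*}{n^2}\sum_{i\le n-2}\|\zeta_i\|^2\ge\frac{D_*}2 .
\]
If $R\le\tr\tilde H/n$, then \eqref{eq:rayleigh} becomes
\[
\lmin(\tilde H)\le R+3C\sqrt{x/n}\;\tr\tilde H/n .
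\]
If $R>\tr\tilde H/n$, this inequality is trivial. By Lemma~\ref{lem:law}(c), the probability that \eqref{eq:df} holds and the inequality fails for $\hat H$ is at most $n\sqrt2\exp(-2x)\le\eta/2$. This proves \eqref{eq:main}.

The first part of \eqref{eq:cor} follows from Proposition~\ref{prop:flow}. For the second part, $\dot r=-Hr$ gives $\Etr(t)\ge\Etr(0)\exp(-2\Lambda t)$, so $Q^2\ge\Etr(0)/(2\Lambda^2)$. Finally, $\tr\hat H/n\le\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:loo}}

Let $\ell=|y_\mu-x_\mu\T\hat w^{(\mu)}|$. Move the label $y_\mu$ to $x_\mu\T\hat w^{(\mu)}$ at unit speed. Let $\hat q(s)$ and $\lambda(s)=\lmin(\hat H(s))$ be the resulting quantities for $0\le s\le\ell$. At $s=\ell$ the solution is $\hat w^{(\mu)}$, so $\hat q_\mu(\ell)=0$.

Differentiating $\nabla F(\hat q)=0$ gives $\|\hat q'\|\le1/\lambda$. For $k=2$ we have $D_{ii}=\alpha^2\cosh\theta_i$ with $\theta=\frac dnX\T\hat q$. Hence $|(\log D_{ii})'|\le B/\lambda$, and so $|\lambda'|\le B$ almost everywhere. Either $\ell\ge\lambda(0)/(2B)$, or $\lambda\ge\lambda(0)/2$ along the whole path. In the second case $|\hat q_\mu(0)|\le2\ell/\lambda(0)$. \qed

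\section{PROOF OF THE EXACT RATE}\label{app:rate}

\subsection{The Fixed Point}\label{app:fixed}

Let $\psi$ be the inverse of $s\mapsto s+RJ'(\tau s)/\tau$, and let $V=W/\tau+Z$. Then
\[
w=\tau\psi(V),\qquad g=V-\psi(V)=RJ'(w)/\tau,\qquad\omega_R=\psi'(V).
\]
The function $\psi$ belongs to the class $\mathcal C$ of odd functions that are convex on $[0,\infty)$ and satisfy $0\le\psi'\le1$. This class is compact under locally uniform convergence. Along a convergent sequence in $\mathcal C$, the derivatives converge outside a countable set.

By Gaussian integration by parts, \eqref{eq:fixed} is equivalent to
\begin{equation}\label{eq:fixed2}
\sigma^2+\E e^2=\delta\tau^2,\qquad\E[Ze]=\delta\tau .
\end{equation}
These equations imply
\begin{equation}\label{eq:ident}
\E[gZ]=1-\delta,\qquad\E[ge]=\sigma^2/\tau,\qquad\E g^2=1-\delta-\sigma^2/\tau^2\ge(1-\delta)^2 .
\end{equation}

\begin{lemma}\label{lem:unique}
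The system \eqref{eq:fixed2} has at most one solution $(\tau,R)\in(0,\infty)^2$. The same holds for $J=|\cdot|$, that is, for $w=\ST(W+\tau Z;R)$.
\end{lemma}

\begin{proof}
Take two solutions and put $\Theta=\delta\tau\tau'-\sigma^2-\E[ee']$. Cauchy--Schwarz gives $\Theta\ge0$, and \eqref{eq:fixed2} gives $\E[\tau g(e-e')]=\E[\tau'g'(e'-e)]=-\Theta$. Since $\tau g/R\in\partial J(w)$, monotonicity of $\partial J$ gives $-\Theta(1/R+1/R')\ge0$. So $\Theta=0$, which means $(\sigma,e)/\tau=(\sigma,e')/\tau'$ and $g=g'$.

If $\sigma>0$, then $\tau=\tau'$. If $\sigma=0$, the same follows from $\sign g=\sign(W+\tau Z)$ and $\Prob(W\ne0)>0$. Then $w=w'$, and $\tau g=RJ'(w)$ on $\{w\ne0\}$ gives $R=R'$.
\end{proof}

By Lemma~\ref{lem:law}(b), $\widehat\df/d\to\delta$ in probability. By Lemma~\ref{lem:law}(a), the empirical law of $(w_i^*,\hat z_i)$ converges in $W_2$, in probability, to the law of $(W,Z)$. Indeed, with a standard Gaussian vector in place of $\hat z$, deviations have exponentially small probability. Pass to a subsequence along which both limits hold almost surely, and fix an outcome. By definition,
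\[
\hat w_i+\hat RJ'(\hat w_i)=w_i^*+\hat\tau\hat z_i,\qquad\sigma^2+\|\hat e\|^2/d=(n/d)\,\hat\tau^2 .
\]

Suppose $\hat\tau\to\infty$ along a further subsequence. Then some limit $\psi\in\mathcal C$ satisfies $\E\psi'(Z)=\delta=\E\psi(Z)^2$, so $\E[\psi(Z)(Z-\psi(Z))]=0$. The integrand is nonnegative, so $\psi$ is zero or the identity. This contradicts $0<\delta<1$.

Thus $\hat\tau$ is bounded and the empirical law of $\hat w$ is tight. Now $\widehat\df/d\to\delta$ and $D\ge D(0)>0$ keep $\hat R$ away from $0$ and $\infty$. If $\hat\tau\to0$, then $\sigma=0$ and $J'(W)=0$ almost surely, which Assumption~\ref{ass} excludes. So every limit point of $(\hat\tau,\hat R)$ is a positive solution of \eqref{eq:fixed}.

With Lemma~\ref{lem:unique}, this proves existence, uniqueness, and the limits of $\hat E$ and $\hat R$ in Theorem~\ref{thm:rate}. It also shows that the empirical law of $(\hat w_i,\hat g_i,\hat e_i)$ converges in $W_2$, in probability, to the law of the scalar triple $(w,g,e)$.

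\subsection{The Smallest Eigenvalue}

\paragraph{Reduction to the Resampled Design.}
Call a deterministic sequence of pairs $(w,R)$ \emph{regular} if the empirical law of $(w_i,g_i,e_i)$ has the limit just found. There are deterministic sets that contain $(\hat w,\hat R)$ with probability tending to one and from which every sequence is regular. By Lemma~\ref{lem:law}(c), it suffices to prove each claim for $\tilde G$, along every regular sequence, with failure probability $o(n^{-2})$. Fix a regular sequence.

\paragraph{Two Facts on Sample Covariance Matrices.}
Let $T\succeq0$ be deterministic $d\times d$ matrices of bounded norm. Suppose their spectral distribution converges to the law of a variable $\mathsf D$ with $\Prob(\mathsf D>0)>\delta$. Define $f$ by \eqref{eq:fh} with $\omega_u=\mathsf D/(\mathsf D+u)$. Let $Y$ have $n-1$ independent rows $\N(0,T)$. The following limits hold in probability.
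\begin{enumerate}
\item[(F1)] $\lmin(YY\T/n)\to\max f>0$ \citep[Theorem 1.2]{bs}.
\item[(F2)] Let $0<\lambda<\max f$, and let $u$ be the larger root of $f(u)=\lambda$. For deterministic vectors $v$ of bounded norm,
\[
\lambda\,v\T(\lambda-Y\T Y/n)^{-1}v-v\T(I+T/u)^{-1}v\to0 .
\]
\end{enumerate}
For $\lambda\in\mathbb C\setminus[0,\infty)$, (F2) is the deterministic equivalent of \citet{rubio}, with $1/u$ the limiting Stieltjes transform of $YY\T/n$. By (F1), both terms are holomorphic and locally bounded on $\operatorname{Re}\lambda<\max f$, so Vitali's theorem extends the limit to $(0,\max f)$. On that interval $f(u)=\lambda$ and $1/u$ is increasing \citep{sc}, which selects the larger root.

\paragraph{Bounded Weights.}
Replace $D$ by a diagonal matrix with bounded entries $D_i\ge0$. Assume that the empirical law of $(D_i,g_i,e_i)$ converges in $W_2$ to that of $(\mathsf D,g,e)$, with $\Prob(\mathsf D>0)>\delta$. Define $f$ and $h$ from this limit. Put $T=D^{1/2}\Sigma D^{1/2}$, which is a rank-one perturbation of $D$, and $v=D^{1/2}g/\sqrt n$. Then
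\[
\tilde H=\begin{pmatrix}\|v\|^2&v\T Y\T/\sqrt n\\Yv/\sqrt n&YY\T/n\end{pmatrix}.
\]
For $0<\lambda<\max f$, the lower block of $\tilde H-\lambda$ is positive definite with probability tending to one, by (F1). Its Schur complement is $\lambda v\T(\lambda-Y\T Y/n)^{-1}v-\lambda$. With $\omega=D(D+u)^{-1}$, the Sherman--Morrison formula gives
\[
v\T(I+T/u)^{-1}v=\frac un\Big(g\T\omega g+\frac{(g\T\omega e)^2}{a^2-e\T\omega e}\Big)\longrightarrow h(u).
\]
In particular $h$ is nondecreasing. By (F2), the Schur complement tends to $h(u)-f(u)$.

To the right of the maximizer of $f$, the function $h-f$ is strictly increasing. So this limit is positive for $\lambda<\max_u\min\{f,h\}$, and negative for larger $\lambda<\max f$. Since also $\lmin(\tilde H)\le\lmin(YY\T/n)$, we conclude that
\begin{equation}\label{eq:bounded}
\lmin(\tilde H)\to\max_{u>0}\min\{f(u),h(u)\}.
\end{equation}
The square roots of $\lmin(\tilde H)$ and $\lmin(YY\T/n)$ are $\sqrt{\|D\|/n}$-Lipschitz functions of a standard Gaussian matrix. Deviations of fixed size in \eqref{eq:bounded} and (F1) therefore have exponentially small probability.

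\paragraph{Removing the Bound.}
Return to the true $D$. For $\eta>0$, let $\tilde H_\eta$ be built from the bounded weights $D_\eta=(D^{-1}+\eta)^{-1}$, and let $\gamma_\eta$ be the limit in \eqref{eq:bounded}. It is positive, because $\E g^2>0$. As $\eta\to0$, the corresponding functions $f_\eta,h_\eta$ converge locally uniformly to $f,h$. Moreover $f_\eta(u)\le f(u)\le u/\delta$, and $f(u)<0$ for $u>R$. Hence $\gamma_\eta\to\gamma_*$. The inequality $\tilde H\succeq\tilde H_\eta$ now gives the lower bound in \eqref{eq:rate}. Together with (F1) and interlacing, it also gives the claim about the other eigenvalues.

For the upper bound, recall that for a unit vector $r$,
\[
r\T\tilde H^{-1}r=\min\{x\T D^{-1}x:\tilde Gx=\sqrt n\,r\}.
\]
Choose a constant $M$ such that $S=\{i:D_i>M\}$ satisfies $|S|\le n/2$ and $\|e_S\|^2\le a^2/2$ for large $d$. The principal submatrix of $\Sigma$ on $S$ is then at least $I/2$. Outside an exponentially unlikely event, we have $\lmin(\tilde H)\ge\gamma_1/2$ and $\|\tilde G\|\le C\sqrt n$, and the columns of $\tilde G$ in $S$ have smallest singular value at least $\sqrt n/C$.

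On this event the minimizer $x$ satisfies $\|x_{S^c}\|^2\le2M/\gamma_1$. The constraint then bounds $x_S$, so $\|x\|^2\le C'$ uniformly in $r$. Using $x$ as a competitor for $D_\eta$ gives
\[
\tilde H_\eta^{-1}\preceq\tilde H^{-1}+C'\eta I,
\]
where $C'$ does not depend on $\eta$. Letting $d\to\infty$ and then $\eta\to0$ proves \eqref{eq:rate}.

\paragraph{The Bound Uniform in Time.}
Fix a small $\epsilon>0$ and choose $\eta$ with $\gamma_\eta>\gamma_*-\epsilon$. For a set $S$ with $|S|\le\iota d$, let $D_{\eta,S}$ be $D_\eta$ with its entries in $S$ set to zero. Along any sequence of such sets, \eqref{eq:bounded} applies on a subsequence. The arrays $g_i^2$ and $e_i^2$ are uniformly integrable, so for small $\iota$ every such limit exceeds $\gamma_*-2\epsilon$.

The concentration bound above does not depend on $\iota$. For small $\iota$ it therefore survives a union bound over $S$. By Lemma~\ref{lem:law}(c), with probability tending to one,
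\begin{equation}\label{eq:robust}
\lmin(GD_{\eta,S}G\T/n)\ge\gamma_*-3\epsilon\qquad\text{for all }|S|\le\iota d .
\end{equation}

With probability tending to one we also have $\nabla^2F\succeq D(0)GG\T/n\succeq c_0I$ everywhere, $\|X\|\le C$, and $Q\le C$. Hence
\[
\frac1d\|J'(w(t))-J'(\hat w)\|^2\le C\exp(-2c_0t).
\]
As a function of $J'(w)$, the quantity $\log D_\eta(w)$ is continuous, bounded, and monotone on each side of zero. It is therefore uniformly continuous. So there is a time $t_0$, independent of $d$, after which $D(w_i(t))\ge(1-\epsilon)D_\eta(\hat w_i)$ for all but $\iota d$ indices. By \eqref{eq:robust},
\[
H(w(t))\succeq(1-\epsilon)(\gamma_*-3\epsilon)I\qquad\text{for }t\ge t_0 .
\]
Since $\dot r=-Hr$ and $\Etr(0)\to\sigma^2+\E W^2$, we obtain \eqref{eq:uniform} after renaming $\epsilon$. This completes the proof of Theorem~\ref{thm:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:dmft}}

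\paragraph{Part (a).}
Both $\omega_u$ and $g^2$ are nondecreasing functions of $|w|$. Chebyshev's association inequality gives
\begin{equation}\label{eq:assoc}
h(u)\ge\frac u\delta\,\E\,\omega_u\;\E g^2 .
\end{equation}
By \eqref{eq:ident}, $\E g^2=1-\delta(1+\sigma^2/E_*)$. At the maximizer of $f$ we have $\E\,\omega_u^2=\delta$, so $\E\,\omega_u\le\sqrt\delta$. At that point,
\[
h(u)-f(u)\ge u\big(1-\sqrt\delta\,(1+\sigma^2/E_*)\big)\ge0 .
\]

\paragraph{Part (b).}
Fix $\alpha,s>0$. Put $\delta=1-\epsilon$ and $\sigma^2=\epsilon s^2$, and let $\epsilon\to0$. By \eqref{eq:ident}, $\E g^2=\epsilon(1-s^2/\tau^2)$, so $\tau\ge s$. The density of $V$ is therefore at least some $c_s>0$ on $[0,1]$.

The function $\chi(v)=v-\psi(v)$ is odd and nondecreasing, and it is concave on $[0,\infty)$. Hence $\epsilon=\E\chi'(V)\ge c_s\chi(1)$ and $|g|\le\chi(1)(1+|V|)$. It follows that $\E g^2=O(\epsilon^2)$, and so $\tau\to s$.

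Since $|w|\le1+\tau|Z|$ and $\E[R/(D(w)+R)]=\epsilon$, we get $R\to0$ and $w\to W+sZ$. Put
\[
D_0=\sqrt{(W+sZ)^2+\alpha^4},\qquad K=\frac{\E[Z^2/D_0]}{\E[1/D_0]} .
\]
By dominated convergence, $R\sim\epsilon/\E[1/D_0]$. For $u=xR$ with $0<x\le1$ we have $1-\omega_u\le R/\alpha^2=O(\epsilon)$. Uniformly in $x$,
\begin{align*}
\E\,\omega_u-\delta&=\epsilon(1-x)+o(\epsilon),&\E[\omega_ug^2]&=O(\epsilon^2),\\
\E[\omega_uge]&=\sigma^2/\tau+O(\epsilon^2)=\epsilon s+o(\epsilon),&\E[(1-\omega_u)e^2]&=\epsilon s^2Kx+o(\epsilon).
\end{align*}
Therefore
\[
\frac{f(xR)}{\epsilon R}\to x(1-x),\qquad\frac{h(xR)}{\epsilon R}\to\frac x{1+Kx}.
\]
If $K>2$, these curves cross at $x=1-1/K>1/2$, and $\gamma_*/\gD\to4(K-1)/K^2$.

As $\alpha\to0$, the expectation $\E[1/D_0]$ diverges, and its mass concentrates where $W+sZ=0$. There $Z^2=1/s^2$, so $K\to1/s^2$. Since $s$ can be arbitrarily small, the infimum of the ratio is zero. \qed

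\section{PROOF OF THE SMALL INITIALIZATION LIMIT}\label{app:small}

We prove Theorem~\ref{thm:small}. Put $j=\phi^{-1}$, $\beta=\alpha^k$, $b=\beta/\tau$ and $\rho=\alpha^{2-k}R/\tau$. Then
\[
\psi^{-1}(s)=s+\rho\,j(s/b),\qquad g=\rho\,j(w/\beta).
\]
The function $j$ is odd and concave on $[0,\infty)$, with $j'(0)=1$. It equals $\sinh^{-1}$ for $k=2$ and is bounded for $k\ge3$. In both cases $j(sx)/j(x)\to1$ as $x\to\infty$, for each $s>0$. Consequently,
\begin{equation}\label{eq:soft}
b\to0\ \text{ and }\ \rho\,j(1/b)\to\kappa\in[0,\infty]\quad\Longrightarrow\quad\psi\to\ST(\,\cdot\,;\kappa).
\end{equation}

\subsection{The Two Phases}

We pass freely to subsequences along which $\psi\to\psi_0\in\mathcal C$ and the scalar parameters converge in $[0,\infty]$. The limit $\tau\to\infty$ is excluded as in Appendix~\ref{app:fixed}.

\paragraph{Case (i): $\tau$ Has a Positive Limit.}
Then $b\to0$, and by \eqref{eq:soft} the equations \eqref{eq:fixed2} converge to \eqref{eq:bp}. The limiting threshold is positive and finite because $0<\delta<1$. By Lemma~\ref{lem:unique}, the solution of \eqref{eq:bp} is unique. So $\tau\to\tau_0$ and $\rho\,j(1/b)\to\kappa_0$.

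Suppose also that $\sigma=0$, and let $w,e,g$ denote the limiting variables. Fix $\kappa>0$. Let $S=\sign W$ on $\{W\ne0\}$, and let $S$ be the projection of $Z/\kappa$ onto $[-1,1]$ on $\{W=0\}$. Then $\E(Z-\kappa S)^2=\mathcal M(\kappa)$. The variables $S$ and $g/\kappa_0$ are subgradients of $|\cdot|$ at $W$ and $w$, so $\E[Se]\le\E[ge]/\kappa_0=0$. Hence
\[
\delta\tau_0=\E[Ze]\le\E[(Z-\kappa S)e]\le\sqrt{\mathcal M(\kappa)\,\delta}\;\tau_0 ,
\]
which gives $\delta\le\delta_c$. Thus Case (i) does not occur in the recovery phase.

\paragraph{Case (ii): $\tau\to0$.}
Then $\sigma=0$, $\varepsilon>0$, and $w\to W$ in $L^2$. On $\{W\ne0\}$, the ratio $g/(\rho\,j(1/\beta))$ tends to $\sign W$ in probability. Since $\E g^2\le1$, the limit $\kappa_1'$ of $\rho\,j(1/\beta)$ is finite. For $\tau\le1$, concavity gives $|g|\le\rho\,j(1/\beta)(1+|W|+|Z|)$. Dominated convergence in \eqref{eq:fixed2} yields
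\begin{equation}\label{eq:zero}
\delta=\varepsilon(1+\kappa_1'^2)+(1-\varepsilon)\E\,\psi_0(Z)^2,\qquad\delta=\varepsilon+(1-\varepsilon)\E[Z\psi_0(Z)].
\end{equation}
We have $|v-\psi_0(v)|\le\kappa_1'$ for all $v$. So the first equation gives $\delta\ge\mathcal M(\kappa_1')\ge\delta_c$. Thus Case (ii) does not occur in the non-recovery phase.

It follows that $\tau\to\tau_0$ in the non-recovery phase and $\tau\to0$ in the recovery phase.

\paragraph{The Error in the Recovery Phase.}
The second equation in \eqref{eq:zero} shows that $\psi_0$ is not the identity. Since $\psi'\ge b/(b+\rho)$, this forces $b=O(\rho)$.

Suppose $b\to0$. By \eqref{eq:soft}, $\psi_0$ is soft thresholding at the level $\kappa_0'=\lim\rho\,j(1/b)\le\kappa_1'$. Now
\[
\E[Z\,\ST(Z;\kappa)]=\Prob(|Z|>\kappa)=\E(|Z|-\kappa)_+^2+\kappa\,\E(|Z|-\kappa)_+ ,
\]
so \eqref{eq:zero} reduces to \eqref{eq:rec}. Hence $(\kappa_0',\kappa_1')=(\kappa_0,\kappa_1)$. Equality $\kappa_0=\kappa_1$ would give $\mathcal M'(\kappa_0)=0$, and then $\delta=\mathcal M(\kappa_0)=\delta_c$ by convexity. So $0<\kappa_0<\kappa_1$.

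For $k=2$ we have $\rho=O(1/\log(1/\beta))$, so indeed $b\to0$. The limits $\rho\log(\tau/\beta)\to\kappa_0$ and $\rho\log(1/\beta)\to\kappa_1$ give $\tau=\beta^{m+o(1)}$. That is, $E_*=\alpha^{4m+o(1)}$.

For $k\ge3$, the function $j$ is bounded, so $b\to0$ would give $\kappa_0=\kappa_1$. Hence $b\asymp\rho\asymp1$. That is, $E_*\asymp\alpha^{2k}$ and $R\asymp\alpha^{2k-2}$.

\subsection{The Rate}

We have $f(u)<0$ for $u>R$, and $f(u)\le R-u$ for $u\le R$. So $\gamma_*\le R$. On the other hand, $\hat H\succeq D(0)GG\T/n$ gives $\gamma_*\ge\alpha^{2k-2}(\delta^{-1/2}-1)^2$. This settles the recovery phase for $k\ge3$.

In the remaining cases we show that $\max f=o(R)$. By \eqref{eq:assoc} and \eqref{eq:ident}, $h(R/2)\ge R(1-\delta)^2/2$. It will follow that, for small $\alpha$,
\begin{equation}\label{eq:sandwich}
f(R/2)\le\gamma_*\le\max f .
\end{equation}
Let $p(v)=\E\,\varphi(v-W/\tau)$ be the density of $V$. It is bounded by $1$ and is $1$-Lipschitz. Use $\omega_u-\omega_R=\psi'(V)(R-u)/(D(w)+u)$ and substitute $s=\psi(v)$. This gives the exact formula
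\begin{equation}\label{eq:fint}
f(xR)=\frac{R^2}\delta\,x(1-x)\int_{\R}\frac{p(\psi^{-1}(s))}{D(\tau s)+xR}\de s,\qquad0<x\le1 .
\end{equation}

\paragraph{Depth $k\ge3$, Non-Recovery Phase.}
Here $\tau\asymp\rho\asymp1$, so $R\asymp\alpha^{k-2}$. With $\nu=2-2/k>1$, we have $D(\tau s)\asymp\alpha^{2k-2}+|s|^\nu$, and $\alpha^{2k-2}=o(R)$. The integral in \eqref{eq:fint} is at most $C(xR)^{1/\nu-1}$. For $x=1/2$, the interval $|s|\le R^{1/\nu}$ gives a matching lower bound, because $p(\psi^{-1}(s))$ is bounded below there. By \eqref{eq:sandwich},
\[
\gamma_*\asymp R^{1+1/\nu}\asymp\alpha^{(k-2)(3k-2)/(2k-2)} .
\]

\paragraph{Depth $k=2$, Both Phases.}
We have shown that
\[
\rho\sim\frac{\kappa_1}{2\log(1/\alpha)},\qquad\rho\log(1/b)\to\kappa_0>0 .
\]
In particular $b=o(\rho)$. Also $p(\kappa_0)+p(-\kappa_0)\to\bar p$, by dominated convergence. Since $R=\rho\tau$, formula \eqref{eq:fint} reads
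\[
f(xR)=\frac{\tau\rho^2}\delta\,x(1-x)\,I(x),\qquad I(x)=\int_{\R}\frac{p(\psi^{-1}(s))}{\sqrt{s^2+b^2}+x\rho}\de s .
\]
Fix a small $\eta>0$ and split the integral into three regions.
\begin{itemize}
\item The region $|s|\le\rho$ contributes at most $2\log(1+1/x)$.
\item The region $|s|\ge\eta$ contributes at most $1/\eta$, because $(\psi^{-1})'\ge1$.
\item On $\rho<|s|<\eta$ we have $\psi^{-1}(s)=\kappa_0\sign(s)+O(\eta)+o(1)$ uniformly. This region contributes $(\bar p+O(\eta)+o(1))\log(1/\rho)$.
\end{itemize}
Letting $\alpha\to0$ and then $\eta\to0$ gives
\[
\frac{x(1-x)I(x)}{\log(1/\rho)}\to\bar p\,x(1-x)\qquad\text{uniformly on }(0,1].
\]
Hence $f(R/2)\sim\max f\sim\bar p\,\tau\rho^2\log(1/\rho)/(4\delta)=o(R)$. Substituting $\tau=\sqrt{E_*/\delta}$ and the asymptotics of $\rho$ into \eqref{eq:sandwich} gives \eqref{eq:loglog}. \qed

\end{document}
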